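# SHORTEST HYPERPATHS FOR TRANSIT NETWORKS WITH HEADWAYS OF DECREASING MEAN RESIDUAL LIFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nguyen and Pallottino characterized shortest transit hyperpaths by generalized Bellman equations when headways are exponential. Keeping independent lines and random passenger arrivals, we extend their theorem to all headways of decreasing mean residual life. At every stop, some optimal attractive set consists of the lines whose remaining cost is below a threshold. This gives an exact algorithm which evaluates at most one set per boarding arc. Conversely, take any family of headway laws that contains the exponential laws, is closed under taking residual lives, and is not contained in this class. For such a family the equations and the threshold property both fail, and the shortest hyperpath problem is NP-hard.

Keywords : transit assignment, common lines, shortest hyperpaths, mean residual life, computational complexity.

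## RÉSUMÉ

Pour des lignes indépendantes et des passagers arrivant au hasard, nous étendons les équations des plus courts hyperchemins aux intervalles de passage à vie résiduelle moyenne décroissante, et nous en tirons un algorithme exact. Parmi les familles de lois qui contiennent les exponentielles et sont stables par passage à la vie résiduelle, cette classe est la plus grande pour laquelle ces équations restent valides.

## 1. INTRODUCTION

Equilibrium assignment on a transit network requires repeated shortest hyperpath computations. The standard method for these assumes exponential headways, an assumption that observed bus services fit poorly.

A passenger at a stop served by $d$ lines selects an attractive set of lines and boards whichever of them comes first. A larger set shortens the wait but may lengthen the rest of the trip. There are $2^d-1$ sets to compare, and the choices made at the different stops must fit together into an acyclic graph.

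Chriqui and Robillard (1975) proposed adding lines in order of remaining travel time until the expected cost stops decreasing. This rule is exact for exponential headways. For that case Nguyen and Pallottino (1985, Theorems 6 and 7) proved that the shortest hyperpath lengths are the unique solution of a system of Bellman equations, and characterized the optimal sets. Spiess and Florian (1989) treated the same model by linear programming. For other headways the greedy rule can fail (Marguier, 1981).

Constant headways were studied by Nökel and Wekeck (2009), and Nonner and Laumanns (2014) gave a polynomial algorithm for them. We claim no new algorithm for that case, and we take from it the idea of comparing all sets of fastest lines without stopping early. Nonner (2012), who limits the size of the attractive sets, obtained approximation schemes for particular waiting laws and NP-hardness for general ones. Li, Chen and Nie (2015) advocated Erlang headways on empirical grounds, and had to choose between enumerating all subsets and using the greedy rule as a heuristic.

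In a different model, Boyan and Mitzenmacher (2001) solved the routing problem for waiting times of increasing failure rate. Their passenger revises the attractive set while waiting, so their plans are not hyperpaths. Our condition is their hypothesis applied to the wait of a randomly arriving passenger. For fixed sets their hypothesis alone does not give a threshold rule, as section four shows.

This paper determines how far the theorem of Nguyen and Pallottino extends, for independent lines and random passenger arrivals. It holds whenever the headways have decreasing mean residual life, and at most $d$ sets then need to be compared at a stop. Each line may have its own law, for instance constant, uniform, truncated normal or Erlang. To our knowledge, no exact polynomial method was available even for Erlang headways. We also prove that this class is the largest possible among families that contain the exponential laws and are closed under taking residual lives.

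Section two describes the model and section three recalls the role of shortest hyperpaths in the equilibrium problem. Section four contains the extension, the algorithm and the exact worst case of the greedy rule. Section five gives the converse. All proofs are deferred to the appendix.

## 2. HEADWAYS AND HYPERPATHS

We use the following notation :

- $(N,E)$ = directed graph with $n$ nodes and $m$ arcs, without loops or parallel arcs;
- $t$ = destination, which has no outgoing arc and can be reached from every node;
- $N^B\subseteq N-\{t\}$ = set of stops;
- $N_i^+$ = set of successors of node $i$;
- $C_{ij}\ge0$ = cost of arc $(i,j)$;
- $b>0$ = cost of one unit of waiting time.

The arcs leaving a stop are boarding arcs. They have cost zero, and each represents one line, which we identify with the head of the arc. Every cycle that avoids the stops is assumed to have positive cost.

Each boarding arc has a headway $H$. This is a positive random variable with finite second moment, whose law does not depend on the flows. A passenger arriving at random waits for that line during a time with density

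$$f(u)=\Pr(H>u)/\mathrm E H,\qquad u\ge0. \tag{1}$$

The waits for different lines are independent. Let $F$ be the distribution function of the wait, $G=1-F$, and $h=\sup\{u : f(u)>0\}\le\infty$. Since $f$ is nonincreasing, $F$ is concave. On $[0,h)$ the rate $\lambda=f/G$ satisfies

$$1/\lambda(a)=\mathrm E(H-a\mid H>a). \tag{2}$$

**Definition 1 -** For $0\le a<h$, the *residual* $H^a$ is the law of $H-a$ given $H>a$. The headway has *decreasing mean residual life* (DMRL) if (2) is nonincreasing in $a$, that is, if $\lambda$ is nondecreasing.

In words, having waited longer never increases the expected remaining wait. Constant headways are DMRL. So are all headways with increasing failure rate, and hence all those with a log-concave density (see Barlow and Proschan, 1975). Gamma and Weibull laws of shape at least one are examples.

For a set $T$ of lines at stop $i$, put $G_T=\prod_{j\in T}G_j$, with $G_\emptyset=1$. We write $T+j$ and $T-j$ for the addition and removal of a line. Suppose that line $j$ has *label* $S_j$, representing the cost from $j$ to the destination. The expected cost of a nonempty attractive set $T$ is

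$$\Psi_i(T;S)=b\int_0^\infty G_T\,du+\sum_{j\in T}\pi_j(T)S_j,\qquad \pi_j(T)=\int_0^\infty f_j\,G_{T-j}\,du. \tag{3}$$

The boarding probabilities $\pi_j(T)$ are positive and sum to one. For exponential headways with frequencies $\phi_j$, formula (3) reduces to $(b+\sum_T\phi_jS_j)/\sum_T\phi_j$.

**Definition 2 -** A *hyperpath* (h-path) $p$ from $s$ to $t$ is an acyclic subgraph containing $s$ and $t$ such that :

1) every node of $p$ lies on a path of $p$ from $s$ to $t$;

2) every node of $p$ outside $N^B\cup\{t\}$ has exactly one successor in $p$.

Let $T_{ip}$ be the set of successors of $i$ in $p$. The length of $p$ is $L_p(s)$, where $L_p(t)=0$ and

$$L_p(i)=\begin{cases}\Psi_i(T_{ip};L_p), & i\in N^B,\\ C_{ij}+L_p(j), & i\notin N^B,\ T_{ip}=\{j\}.\end{cases} \tag{4}$$

## 3. THE ROLE OF SHORTEST HYPERPATHS IN THE EQUILIBRIUM PROBLEM

Let $Y$ be a vector of h-path flows meeting fixed demands $d_k$. For any headway laws, the arc flows $X$ and the total waiting cost $U$ are linear in $Y$. With positive arc costs $C(X)$ outside the boarding arcs, Wardrop's conditions therefore keep the form given by Nguyen and Pallottino :

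$$C(X^*)(X-X^*)+U-U^*\ge0\qquad\text{for every feasible }Y. \tag{5}$$

Their arguments for existence, and for the uniqueness of $X^*$ and $U^*$ under continuous strictly monotone costs, do not use the exponential law.

That law is needed when (5) is to be checked or solved. Let $S^k$ be the shortest h-path length for the $k$-th origin-destination pair at costs $C(X)$. A feasible flow is an equilibrium exactly when

$$C(X)X+U=\sum_k d_kS^k, \tag{6}$$

because the left side is the total length of the h-paths in use, weighted by their flows. Testing (6) and finding an extremal improving direction are both shortest h-path problems, one for each destination. From now on the costs are fixed.

## 4. COMPUTING SHORTEST HYPERPATHS UNDER DMRL HEADWAYS

Consider first one stop with given real labels, and write $\Psi(T)$ for (3). Let $\Psi^*$ be its minimum over nonempty sets.

**Definition 3 -** A *threshold set* is a nonempty set of lines of the form $\{j : S_j\le\theta\}$.

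**Theorem 1 -** Suppose that all headways at the stop are DMRL.

a) An optimal set that contains line $k$ contains every line $l$ with $S_l<S_k$.

b) For some $\theta<\Psi^*$, the threshold set $\{j : S_j\le\theta\}$ is optimal.

Thus the frequency and regularity of the lines affect the position of the threshold, but not the order in which lines enter the set. The strict inequality in b) will exclude cycles in the network.

**Theorem 2 -** If all headways are DMRL, the shortest h-path lengths form the unique real solution of

$$S_t=0,\qquad S_i=\begin{cases}\displaystyle\min_{\emptyset\ne T\subseteq N_i^+}\Psi_i(T;S), & i\in N^B,\\[2mm] \displaystyle\min_{j\in N_i^+}\,(C_{ij}+S_j), & i\notin N^B\cup\{t\}.\end{cases} \tag{7}$$

The same holds when the first minimum is restricted to threshold sets.

The following procedure solves (7).

**Label-setting algorithm**

*Step 1 (Initialization) -* Set $S_t=0$, and $S_i=+\infty$ for $i\ne t$. Set $A_i=\emptyset$ for every stop. All nodes are unscanned.

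*Step 2 (Selection) -* If every node is scanned, terminate. Otherwise choose an unscanned node $j$ of least label and mark it scanned.

*Step 3 (Updating) -* For each unscanned $i$ with $(i,j)\in E$ :

- if $i\notin N^B$ and $C_{ij}+S_j<S_i$, set $S_i=C_{ij}+S_j$ and $T_i=\{j\}$;
- if $i\in N^B$, append $j$ to $A_i$; then, if $\Psi_i(A_i;S)<S_i$, set $S_i=\Psi_i(A_i;S)$ and $T_i=A_i$.

Return to step 2.

A line stays in $A_i$ even if it brings no improvement, since it may become useful together with later lines. At a stop, $T_i$ is an initial segment of the list $A_i$, so only its size is stored.

**Theorem 3 -** Suppose that all headways are DMRL.

a) The algorithm finds the shortest h-path lengths, and the sets $T_i$ define shortest h-paths from all nodes. It uses $O(m+n\log n)$ operations and at most one evaluation of (3) per boarding arc.

b) Suppose that every headway is constant or Erlang. Let $D_i$ be the sum of the shape parameters at stop $i$, a constant headway counting as one. The whole computation takes $O(m+n\log n+\sum_iD_i^2)$ arithmetic operations, plus one evaluation of the exponential function per boarding arc at stops that have both kinds of line.

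Theorem 1 also lets us measure the loss caused by the classical rule. Number the lines of a stop so that $S_1\le\dots\le S_d$. The *greedy rule* returns the first set $B=\{1,\dots,r\}$ for which $r=d$ or $\Psi(\{1,\dots,r+1\})\ge\Psi(B)$.

**Theorem 4 -** At a single stop with DMRL headways and nonnegative labels, the greedy set satisfies $\Psi(B)\le\frac32\Psi^*$. The factor $\frac32$ cannot be lowered, even for three lines with constant headways.

The proof of Theorem 1 uses the concavity of $F$ as well as the monotonicity of $\lambda$. The following example shows that concavity cannot be dropped. Take $b=1$ and three lines with labels $0$, $0.30$ and $0.32$. Lines 1 and 3 have constant headways $1$ and $h>1$. The wait for line 2 is uniform on $[\frac12,1]$, so it has increasing failure rate but is not of the form (1). If $W_j$ denotes the wait for line $j$, then

$$\Psi(\{1,j\})-\Psi(\{1\})=\mathrm E\big[(1-W_j)^+\big(S_j-\tfrac12(1-W_j)\big)\big].$$

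This is positive for $j=2$, and equals $(0.16-\frac16)/h<0$ for $j=3$. Moreover $\Psi(\{1,2,3\})\to\Psi(\{1,2\})$ as $h\to\infty$. For large $h$, the set $\{1,3\}$ therefore beats every threshold set.

## 5. THE LIMIT OF VALIDITY OF THE EQUATIONS

**Definition 4 -** A family $\mathcal H$ of headway laws is *hereditary* if it contains all exponential laws and all residuals of its members.

The residual $H^a$ describes a line as seen by a passenger who has already waited for it during a time $a$. The exponential laws form the smallest hereditary family. The DMRL laws also form a hereditary family.

**Theorem 5 -** Let $\mathcal H$ be a hereditary family that contains a law which is not DMRL, and fix $b>0$. With headways taken from $\mathcal H$ :

a) there is a stop with four lines at which no threshold set is optimal;

b) there is a network whose shortest h-path lengths violate (7), with or without the restriction to threshold sets;

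c) finding a shortest h-path is NP-hard, even if every stop has at most three lines and all headway laws and arc costs belong to a fixed finite set.

By Theorems 1, 2 and 5, the following are equivalent for a hereditary family : all its laws are DMRL; equations (7) hold in every network; every stop has an optimal threshold set. In c) only finitely many integrals occur and a stop has at most seven attractive sets, so the difficulty lies entirely in the network.

## CONCLUSION

For independent lines and random passenger arrivals, the hyperpath equations and their solution by label setting extend from exponential to DMRL headways. The shortest h-path step of equilibrium assignment can then be carried out exactly, without enumerating subsets of lines. Among hereditary families no further extension of the equations is possible.

The converse concerns families of laws. It does not say that the method fails on every network containing a line that is not DMRL. Lognormal and log-logistic headways, and headways that depend on the flows, are outside the positive results.

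## REFERENCES

BARLOW, R.E. and PROSCHAN, F. (1975). Statistical Theory of Reliability and Life Testing. Holt, Rinehart and Winston.

BOYAN, J. and MITZENMACHER, M. (2001). Improved Results for Route Planning in Stochastic Transportation Networks. Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms.

CHRIQUI, C. and ROBILLARD, P. (1975). Common Bus Lines. Transportation Science 9, 115-121.

FREDMAN, M.L. and TARJAN, R.E. (1987). Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms. Journal of the ACM 34, 596-615.

GAREY, M.R. and JOHNSON, D.S. (1979). Computers and Intractability. Freeman.

LI, Q., CHEN, P. and NIE, Y. (2015). Finding Optimal Hyperpaths in Large Transit Networks with Realistic Headway Distributions. European Journal of Operational Research 240, 98-108.

MARGUIER, P.H.J. (1981). Optimal Strategies in Waiting for Common Bus Lines. M.S. Thesis, Massachusetts Institute of Technology.

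NGUYEN, S. and PALLOTTINO, S. (1985). Equilibrium Traffic Assignment for Large Scale Transit Networks. Publication #494, Centre de recherche sur les transports, Université de Montréal. Journal version : European Journal of Operational Research 37 (1988), 176-186.

NÖKEL, K. and WEKECK, S. (2009). Boarding and Alighting in Frequency-Based Transit Assignment. Transportation Research Record 2111, 60-67.

NONNER, T. (2012). Polynomial-Time Approximation Schemes for Shortest Path with Alternatives. Proceedings of the 20th European Symposium on Algorithms.

NONNER, T. and LAUMANNS, M. (2014). Shortest Path with Alternatives for Uniform Arrival Times : Algorithms and Experiments. Proceedings of ATMOS 2014.

SPIESS, H. and FLORIAN, M. (1989). Optimal Strategies : A New Assignment Model for Transit Networks. Transportation Research B 23, 83-102.

## Appendix A

Integrals are over $(0,\infty)$ unless stated otherwise. We begin with a standard single-crossing inequality, of a kind common in reliability theory.

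**Lemma 1 -** Let $\gamma$ be integrable, with $\gamma\ge0$ on $(0,u_0)$ and $\gamma\le0$ on $(u_0,\infty)$ for some $u_0\in[0,\infty]$. Let $\rho\ge0$ be nonincreasing on $(0,\infty)$, with $\rho\gamma$ integrable. If $\int\gamma\ge0$, then $\int\rho\gamma\ge0$. If $\int\gamma>0$ and $\rho\gamma>0$ near zero, then $\int\rho\gamma>0$.

*Proof -* The case $u_0=\infty$ is clear. If $u_0=0$ and $\int\gamma\ge0$, then $\gamma=0$ almost everywhere. Otherwise $(\rho-\rho(u_0))\gamma\ge0$, so $\int\rho\gamma\ge\rho(u_0)\int\gamma$. This proves the first claim, and the second when $\rho(u_0)>0$. When $\rho(u_0)=0$, the function $\rho\gamma$ is nonnegative everywhere, and the second claim follows from its positivity near zero. ∎

For a set $B$ of lines at a stop and a number $\theta$, define

$$g=bG_B-\sum_{j\in B}(\theta-S_j)f_jG_{B-j}. \tag{A.1}$$

Let $A$ be disjoint from $B$, with $A\cup B\neq\emptyset$. Since the boarding probabilities sum to one, (3) gives

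$$\Psi(A\cup B)=\theta+\int G_A\,g+\sum_{j\in A}(S_j-\theta)\,\pi_j(A\cup B). \tag{A.2}$$

If $B=\emptyset$, then $g=b$. Otherwise $g$ is integrable and vanishes from $h_B=\min_{j\in B}h_j$ onward, while

$$g=G_B\Big(b-\sum_{j\in B}(\theta-S_j)\lambda_j\Big)\quad\text{on }(0,h_B).$$

Suppose that the lines of $B$ are DMRL and have labels at most $\theta$. The bracket is then nonincreasing. Hence *$g$ has the sign pattern required in Lemma 1, and if it is positive anywhere it is positive near zero.*

**Lemma 2 -** Suppose that all headways are DMRL. Let $k$ have the largest label in $T$, and put $B=T-k$.

i) If $B=\emptyset$ or $\Psi(T)<\Psi(B)$, then $\Psi(T)>S_k$.

ii) If $B=\emptyset$ or $\Psi(T)\le\Psi(B)$, then for every $l\notin T$,

$$\Psi(T+l)\le\Psi(T)-(S_k-S_l)\,\pi_l(T+l).$$

*Proof -* Take $\theta=S_k$ in (A.1). By (A.2) with $A=\{k\}$ and $A=\{k,l\}$,

$$\Psi(T)-S_k=\int G_k\,g, \tag{A.3}$$

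$$\Psi(T)-\Psi(T+l)=\int G_kF_l\,g+(S_k-S_l)\,\pi_l(T+l). \tag{A.4}$$

If $B=\emptyset$, both claims follow from $g=b>0$. Otherwise (A.2) with $A=\emptyset$ gives

$$\Psi(B)-\Psi(T)=\int F_k\,g.$$

We apply Lemma 1 to $\gamma=F_kg$, noting that $F_k>0$ on $(0,\infty)$.

For i), take $\rho=G_k/F_k$, which is nonincreasing. Since $\int\gamma>0$, the function $g$ is positive near zero, and so is $\rho\gamma=G_kg$. Hence (A.3) is positive.

For ii), take

$$\rho(u)=\frac{G_k(u)F_l(u)}{F_k(u)}=\frac{F_l(u)}{u}\cdot\frac{u\,G_k(u)}{F_k(u)}.$$

The first factor is nonincreasing, because $F_l$ is concave and $F_l(0)=0$. On $[0,h_k)$,

$$\frac{F_k(u)}{G_k(u)}=\exp\Big(\int_0^u\lambda_k\Big)-1.$$

This function is convex, since $\lambda_k$ is nondecreasing, and it vanishes at zero. Its ratio to $u$ is therefore nondecreasing. So the second factor is nonincreasing on $(0,h_k)$, and it is zero afterwards. Thus $\rho$ is nonnegative and nonincreasing, and Lemma 1 gives $\int G_kF_l\,g\ge0$. The claim follows from (A.4). ∎

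**Proof of Theorem 1 -** Let $T$ be optimal and let $k$ have the largest label in $T$. The hypothesis of Lemma 2 ii) holds. If some $l\notin T$ had $S_l<S_k$, we would get $\Psi(T+l)<\Psi(T)$, since $\pi_l(T+l)>0$. This proves a).

Now choose $T$ minimal for inclusion among the optimal sets, and put $\theta=S_k$. Lemma 2 i) gives $\theta<\Psi^*$. By a), $T$ contains all lines with label below $\theta$. Add the missing lines of label $\theta$ one at a time. Line $k$ keeps the largest label, so by Lemma 2 ii) the set remains optimal at each step. This proves b). ∎

**Proof of Theorems 2 and 3 -** By Theorem 1 b), restricting (7) to threshold sets does not change its right side for any real vector $S$. It suffices to treat (7) as written.

*Every real solution $S$ is the vector of shortest lengths.* Expression (3) is nondecreasing in each label. For any h-path $p$, induction in reverse topological order in (4) then gives $L_p(i)\ge S_i$ at all nodes of $p$.

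To attain this bound, select a minimizing arc at each node outside $N^B\cup\{t\}$, and the set given by Theorem 1 b) at each stop. Along a selected arc $S$ does not increase. It strictly decreases if the arc leaves a stop or has positive cost. Every cycle contains such an arc, so the selected graph is acyclic, and $t$ is its only sink. The part reachable from $i$ is an h-path, and by (4) its length is $S_i$.

*The algorithm produces a real solution.* Once $t$ is scanned, and while unscanned nodes remain, one of them has a scanned successor and hence a finite label. So all final labels are finite.

We show by induction that nodes are scanned in nondecreasing order of label. It is enough that every label assigned during the scan of $j$ is at least $S_j$. Outside the stops this follows from $C_{ij}\ge0$. At a stop $i$, line $j$ has the largest label in $A_i$ by the induction hypothesis. If $S_i$ is improved, then either $A_i=\{j\}$ or

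$$\Psi_i(A_i;S)<S_i^{\rm old}\le\Psi_i(A_i-j;S).$$

In both cases Lemma 2 i) shows that the new label exceeds $S_j$.

Consider the final labels. At a node $i\notin N^B\cup\{t\}$, the inequality $S_i\le C_{ij}+S_j$ holds by step 3 if $j$ was scanned before $i$, and by the scanning order otherwise. Equality holds for the recorded successor.

At a stop $i$, we have $S_i=\Psi_i(T_i;S)\ge\Psi^*$, where $\Psi^*$ is the minimum in (7). Theorem 1 b) gives an optimal set $T=\{j\in N_i^+ : S_j\le\theta\}$ with $\theta<\Psi^*\le S_i$. The members of $T$ are scanned before $i$ and before every other successor of $i$. So $A_i=T$ at some execution of step 3, and $S_i\le\Psi^*$. This proves Theorem 2.

*The h-paths and the operation count.* Each $T_i$ consists of nodes scanned before $i$. These sets therefore define an acyclic graph, and the part reachable from $i$ is an h-path of length $S_i$. There are $n$ extractions of a minimum and at most $m$ label decreases, which cost $O(m+n\log n)$ with the heap of Fredman and Tarjan (1987). Each boarding arc causes at most one evaluation of (3). This proves Theorem 3 a).

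For b), put $Q_A=\sum_{j\in A}S_jf_jG_{A-j}$. Then

$$\Psi(A)=\int_0^{h_A}(bG_A+Q_A),\qquad G_{A+j}=G_AG_j,\qquad Q_{A+j}=Q_AG_j+S_jf_jG_A.$$

For an Erlang headway of shape $\kappa_j$ and rate $\nu_j$, both $f_j$ and $G_j$ are $e^{-\nu_ju}$ times a polynomial of degree $\kappa_j-1$. For a constant headway, $f_j=1/h_j$ and $G_j=1-u/h_j$ on $[0,h_j)$, and we put $\kappa_j=1$, $\nu_j=0$. Hence, on $[0,h_A)$, both $G_A$ and $Q_A$ are $e^{-\nu u}$ times a polynomial of degree at most $D_i$, where $\nu=\sum_A\nu_j$. Adding line $j$ updates the coefficients in $O(\kappa_jD_i)$ operations.

It remains to compute $I_r=\int_0^{h_A}u^re^{-\nu u}du$ for $r\le D_i$. This equals $h_A^{r+1}/(r+1)$ if $\nu=0$, and $r!/\nu^{r+1}$ if $h_A=\infty$. In the mixed case,

$$\nu I_0=1-e^{-\nu h_A},\qquad \nu I_r=rI_{r-1}-h_A^r\,e^{-\nu h_A}.$$

So $O(D_i)$ operations suffice, with one exponential in the mixed case. Summing over the lines of stop $i$ gives $O(D_i^2)$. ∎

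**Proof of Theorem 4 -** Let $T$ be the optimal set of Theorem 1 b). If $T\subseteq B$, the greedy rule has passed through $T$, and $B$ is optimal. Otherwise $T$ contains $l=r+1$, so $\theta=S_l$ satisfies $\theta<\Psi^*$. Define $g$ by (A.1) for this $B$ and $\theta$. By (A.2),

$$\Psi(B)=\theta+\int g,\qquad \int F_l\,g=\Psi(B)-\Psi(B+l)\le0.$$

The waits have exponentially bounded tails, because $\lambda_j\ge\lambda_j(0)>0$. All moments below are therefore finite. We have $\int ug\,du\le0$, since otherwise Lemma 1 with $\gamma=ug$ and $\rho=F_l/u$ would give $\int F_l\,g>0$.

Let $V$ be the wait for the first line of $B$. Its density is $w=\sum_Bf_jG_{B-j}$. Write $g=bG_B-q$. Both

$$q=\sum_{j\in B}(\theta-S_j)f_jG_{B-j}\qquad\text{and}\qquad\theta w-q=\sum_{j\in B}S_jf_jG_{B-j}$$

are nonincreasing, right-continuous and tend to zero, as is $w$. As in Khintchine's representation of monotone densities, there are thus measures $\alpha\le\theta\beta$ on $(0,\infty)$ with $q(u)=\alpha((u,\infty))$ and $w(u)=\beta((u,\infty))$. Fubini's theorem gives $\int z^{k+1}d\beta=(k+1)\,\mathrm EV^k$ for $k=0,1,2$.

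Put $c=2\,\mathrm EV/\mathrm EV^2$, so that $\int(1-cu)G_B\,du=0$. Then

$$\int g\le\int(1-cu)g\,du=\int(cu-1)q\,du=\int z\Big(\frac{cz}2-1\Big)d\alpha\le\theta\int z\Big(\frac{cz}2-1\Big)^+d\beta.$$

For real $x$ we have $(x-1)^+\le\frac12-x+\frac23x^2$. Indeed the right side is positive, and it exceeds $x-1$ by $\frac23(x-\frac32)^2$. Taking $x=cz/2$ gives

$$\int g\le\theta\Big(\frac12-c\,\mathrm EV+\frac{c^2}2\,\mathrm EV^2\Big)=\frac\theta2.$$

Hence $\Psi(B)\le\frac32\theta\le\frac32\Psi^*$.

For sharpness take $b=1$, constant headways $1,1,\varepsilon$, and labels $0,\ \frac13+\varepsilon,\ \frac13+2\varepsilon$. Then $\Psi(\{1\})=\frac12$ and $\Psi(\{1,2\})=\frac12+\frac\varepsilon2$, so the rule returns $\{1\}$. But $\Psi^*\le\Psi(\{3\})=\frac13+\frac52\varepsilon$. Let $\varepsilon\to0$. ∎

The three constructions of Theorem 5 rest on one stop, at which it pays to accept a line whose label exceeds the optimal cost without that line.

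**Lemma 3 -** Under the hypotheses of Theorem 5, there are three lines $0,1,2$ with headways in $\mathcal H$, and positive rational labels $s_0,s_1$ for the first two, with the following property. Let $v$ be the minimum of $\Psi$ over the nonempty subsets of $\{0,1\}$. Then $s_0,s_1<v$, and $\Psi(\{0,1,2\})<v$ when line 2 has label $v$.

*Proof -* Take $H\in\mathcal H$ that is not DMRL. The wait associated with $H^a$ has density $f(a+u)/G(a)$ and survival function $G(a+u)/G(a)$. For $z\ge0$, put

$$M_a(z)=\int e^{-zu}\frac{G(a+u)}{G(a)}\,du,\qquad R_a(z)=\frac{\int e^{-zu}f(a+u)\,du}{\int e^{-zu}G(a+u)\,du}>0.$$

Integration by parts gives $M_a=1/(R_a+z)$. Since $f$ and $G$ are bounded and right-continuous, $R_a(z)\to\lambda(a)$ as $z\to\infty$.

Suppose that $R_a$ were nonincreasing on $(0,\infty)$ for every $a\in[0,h)$. Then $R_a(z)\ge\lambda(a)$ for all $z>0$. For fixed $z>0$, the function

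$$a\mapsto M_a(z)=\frac{e^{za}}{G(a)}\int_a^\infty e^{-zu}G(u)\,du$$

is locally Lipschitz on $[0,h)$. Almost everywhere its derivative is

$$(z+\lambda(a))M_a-1=M_a\,(\lambda(a)-R_a)\le0.$$

So $R_a(z)$ would be nondecreasing in $a$, and so would its limit $\lambda(a)$. This contradicts the choice of $H$. Hence there are $a$ and $0<x<y$ such that $R=R_a$ satisfies $R(x)<R(y)$.

Give line 0 the headway $H^a$. Give lines 1 and 2 exponential headways with frequencies $\phi_1=x$ and $\phi_2=y-x$. If $T$ contains line 0 and its other lines have total frequency $z$, then (3) becomes

$$\Psi(T)=\frac{b+R(z)s_0+\sum_{j\in T-0}\phi_js_j}{R(z)+z}.$$

Choose $\sigma>0$ with $\sigma\max(R(0),R(x))<b$, and put $\tau=(b-\sigma R(x))/x>0$. Take $v>\sigma+\tau$, $s_0=v-\sigma$ and $s_1=v-\tau$. Then

$$\Psi(\{0,1\})=v,\qquad\Psi(\{0\})=s_0+\frac b{R(0)}>v,\qquad\Psi(\{1\})=s_1+\frac bx>v.$$

So $v$ is the minimum in the statement. For $s_2=v$,

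$$\Psi(\{0,1,2\})-v=\frac{\sigma\,(R(x)-R(y))}{R(y)+y}<0.$$

The required inequalities are strict, and the minimum $v$ is continuous in $(s_0,s_1)$. A small perturbation therefore makes $s_0$ and $s_1$ rational. ∎

**Proof of Theorem 5 -** Take the lines of Lemma 3. Choose $\varepsilon>0$ such that $\Psi(\{0,1,2\})<v$ when line 2 has label $v+2\varepsilon$.

a) Give line 2 that label, and add an exponential line 3 with label $v+\varepsilon$ and frequency $\phi$. In a set containing line 3, the mean wait is at most $1/\phi$, and any other line $j$ is boarded with probability at most $f_j(0)/\phi$. For large $\phi$, every such set costs more than $v$. A threshold set either contains line 3 or is contained in $\{0,1\}$, so it costs at least $v$. The set $\{0,1,2\}$ costs less.

b) By a *line from $i$ to $j$ with cost $s$* we mean a boarding arc from $i$ to a new node, followed by a single arc of cost $s$ to $j$. Take one stop $i$. Let lines 0 and 1 go to $t$ with costs $s_0$ and $s_1$, and let line 2 return to $i$ with cost $2\varepsilon$. An h-path cannot use the boarding arc of line 2, since it would then contain a cycle. The shortest length is thus $v$ at $i$, and $v+2\varepsilon$ at the new node of line 2. The right side of (7) at $i$ is at most $\Psi(\{0,1,2\})<v$, and $\{0,1,2\}$ is a threshold set.

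c) We reduce from the maximum independent set problem in cubic graphs, which is NP-hard (Garey and Johnson, 1979).

*Constants.* Let $\Gamma(s)$ be the least cost of a subset of $\{0,1,2\}$ containing line 2, when that line has label $s$. It is a minimum of four affine functions with slopes in $(0,1]$, and $\Gamma(v)<v$. So there is a unique $\theta>v$ with $\Gamma(\theta)=v$. Choose a frequency $\phi$ with $\omega=b/\phi<\theta-v$. Then choose a rational $c>0$ such that

$$\eta=\theta-v-\omega/3-c\in(0,\omega/12).$$

Put $\delta=v-\Gamma(\theta-\eta)$, so that $0<\delta\le\eta$. Call an exponential line of frequency $\phi$ and cost zero a *connector*. A stop that uses $r$ connectors costs $\omega/r$ plus the mean of their labels. None of these constants depends on the graph.

*Network.* For each vertex of the cubic graph, create two stops $q$ and $q'$.

- At $q$, lines 0 and 1 go to $t$ with costs $s_0$ and $s_1$, and line 2 goes to $q'$ with cost $c$.
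- At $q'$, three connectors go to the unprimed stops of the three neighbours of the vertex.

Add unprimed stops having only lines 0 and 1, until the number of unprimed stops reaches the next power of two, say $2^K$. Make the unprimed stops the leaves of a complete binary tree. Each internal node of the tree is a stop with one connector to each child. The root is the origin. This network has linear size and at most three lines per stop.

*Lower bound.* Let $p$ be an h-path from the root. Call $q$ *active* if $p$ uses line 2 at $q$ and all three connectors at $q'$. Two adjacent active vertices would create a cycle, so the active vertices form an independent set $I_p$.

We claim that each leaf $q$ in $p$ satisfies $L_p(q)\ge v-\delta$ if it is active, and $L_p(q)\ge v$ otherwise. Use induction in reverse topological order.

- If $p$ does not use line 2 at $q$, the claim follows from the definition of $v$.
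- If $p$ uses line 2 at $q$ and at most two connectors at $q'$, the label of line 2 is at least $c+\omega/2+v-\delta=\theta+\omega/6-\eta-\delta>\theta$. Hence $L_p(q)\ge\Gamma(\theta)=v$.
- If $q$ is active, its three neighbours are not. The label of line 2 is then at least $c+\omega/3+v=\theta-\eta$. Hence $L_p(q)\ge v-\delta$.

Next let $i$ be a tree node of height $k$ that belongs to $p$. Let $\xi_i$ be the fraction of active leaves among its $2^k$ descendant leaves in the tree. We show by induction on $k$ that

$$L_p(i)\ge k\omega/2+v-\delta\xi_i.$$

The case $k=0$ is the claim just proved. If both connectors are used at $i$, average the bounds for the two children and add $\omega/2$. If only one is used, the length is at least $\omega+(k-1)\omega/2+v-\delta$, which suffices because $\delta<\omega/2$. At the root we obtain

$$\text{length of }p\ \ge\ K\omega/2+v-\delta\,|I_p|/2^K. \tag{A.5}$$

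*Attainment.* Let $I$ be any independent set. Use all connectors of the tree. At each leaf outside $I$, use a subset of $\{0,1\}$ of cost $v$. At each $q\in I$, use a set attaining $\Gamma(\theta-\eta)$, together with all three connectors at $q'$. Since $I$ is independent, this subgraph is acyclic. It is an h-path of length $K\omega/2+v-\delta|I|/2^K$.

Comparing with (A.5), a shortest h-path $p$ has $|I_p|\ge|I|$ for every independent set $I$. Its active vertices therefore form a maximum independent set. ∎
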